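# Extrapolation of Error Bounds and of the Uniform Strong CHIP for Infinite Systems along Interpolation Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the restricted range system $(Tx)(t)\in\Omega_t$, where $T$ is linear and bounded on $L^{p_0}$ and $L^{p_1}$, and the $\Omega_t$ form a measurable family of closed convex sets containing the origin in a Euclidean space. We prove that the exponents $p\in(p_0,p_1)$ for which the system has the strong CHIP, in integral form and with uniformly bounded multipliers, form an open set. Every open subset of $(1,\infty)$ occurs. No interior points, continuity in $t$, or finiteness of the active set are required. An error bound on bounded subsets of $L^p$ already forces best approximations to be nearly best in the neighboring norms, and their multipliers inherit nearby integrability from the data. The underlying theorem concerns arbitrary Banach couples and sets compatible with the $K$-functional. For linear operators it shows that having closed range is an open condition on every real interpolation scale.

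**Key words.** strong conical hull intersection property, linear regularity, restricted range approximation, real interpolation, closed range

**AMS subject classifications.** Primary, 90C34, 46B70; Secondary, 90C25, 41A29

## 1. Introduction

The strong CHIP (conical hull intersection property) of Deutsch, Li, and Ward [7] allows best approximations from an intersection of convex sets to be described by multipliers. Together with a uniform bound on the multipliers it is equivalent to linear regularity [4, 5, 17]; see [15, 23] for infinite systems.

Li and Ng [14] gave sufficient conditions for infinite systems. Their aim was the approximation of complex-valued functions with values restricted to sets $\Omega_t$, some of which may be segments or points. Their criteria require that one of the sets be finite dimensional or that only finitely many indices be active. In addition, all but finitely many of the sets must have interior points relative to the affine hull of the base set.

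These hypotheses are usually unavailable when the approximants fill an infinite dimensional space and a continuum of constraints is active. A further difficulty then appears: the property depends on the space in which the problem is posed. Consider the system

$$(Tx)(t)\in\Omega_t\quad\text{for almost every }t\in Q, \tag{1.1}$$

where $T$ is bounded on $L^{p_0}$ and $L^{p_1}$ and the closed sets $\Omega_t\ni0$ depend measurably on $t$. Write $S$ for its solution set and put $\rho(x)(t)=\operatorname{dist}((Tx)(t),\Omega_t)$. For convex ranges, the uniform strong CHIP in $L^p$ (Definition 5.1) is equivalent to the error bound

$$d_p(x,S)\le\kappa\|\rho(x)\|_p\quad\text{for all }x\in L^p. \tag{1.2}$$

We ask for which sets of exponents this can hold, and what it implies about best approximations and multipliers outside $L^p$. Our starting point is the following theorem, due to Shneiberg [21] for the complex method; for the real method see [24, 13].

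**Theorem S.** *An operator between Banach couples that is invertible at one interior point of the interpolation scale is invertible at all nearby points.*

This has been extended to isomorphic embeddings, surjections, and Fredholm and semi-Fredholm operators [12, 13, 2]. For matrices with off-diagonal decay on suitable index sets, boundedness from below is even independent of $p$ [1, 22]. All these properties survive small perturbations of the operator. Error bounds do not, as the zero operator shows, and they concern nonlinear sets. We prove that they extrapolate nevertheless. For (1.1), with $p_0<p<p_1$, the results are as follows.

(a) The bound (1.2) implies the corresponding bound in $L^r$ for all $r$ near $p$, even for nonconvex ranges (Theorem 5.1). For convex ranges and normalized $T$, the neighborhood has size $c/\kappa$. This order is optimal, and openness is the only restriction on the set of exponents (Theorem 6.1).

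(b) For convex ranges, suppose that the strong CHIP holds with bounded multipliers at a single point. Then every normal vector at that point which lies in $L^s$, with $s$ near the conjugate exponent $p'$, has a multiplier in $L^s$ (Theorem 5.2).

(c) If (1.2) holds on bounded sets, every best $L^p$-approximation is best up to a constant factor in $L^r$ for $r$ near $p$ (Theorem 5.3). For convex ranges, an infinite dimensional form of Rockafellar's relative interior condition suffices (Corollary 5.1).

The underlying result, Theorem 3.1, holds for arbitrary Banach couples and for closed sets that are *splitting* (Definition 2.1). It shows that closed range is an open condition on real interpolation scales, with no assumption on the kernel or cokernel (Corollary 3.1). To our knowledge this linear case is already new. It also gives the openness of linear regularity for arbitrary families of uniformly splitting closed convex sets with a common point (Theorem 4.1).

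These are transfer theorems: each assumes a qualification in one space. The bound on the multipliers is automatic for subspaces, and we do not know whether it can be omitted for general convex ranges.

Two earlier ideas enter the proofs. The first is that truncations governed by the $K$-functional almost commute with bounded operators. This is due to Jawerth, Rochberg, and Weiss [11]; see [13] for its relation to Theorem S and [10] for nonlinear applications of such commutators. The second is that comparison with truncated competitors gives higher integrability of minimizers, as in the approach of Giaquinta and Giusti [9] to estimates of Meyers type [16]. The new step is Lemma 3.2, which produces an *exactly* feasible competitor whose error decays geometrically away from a prescribed group of scales.

## 2. Notation and preliminary results

All spaces are real, and complex spaces are regarded as real ones. We refer to [6] for interpolation. For a Banach couple $(X_0,X_1)$ put $\Sigma X=X_0+X_1$ and

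$$K(t,u)=\inf\{\|u_0\|_{X_0}+t\|u_1\|_{X_1}:u=u_0+u_1\}.$$

The function $K(t,u)/t$ is nonincreasing. For $0<\eta<1$ and $1\le r\le\infty$, the Banach space $X_{\eta,r}$ is defined by the norm

$$\|u\|_{\eta,r}=\big\|(2^{-n\eta}K(2^n,u))_{n\in\mathbb Z}\big\|_{\ell^r}.$$

It embeds continuously in $\Sigma X$. The distance to a set in this norm is denoted by $d_{\eta,r}$.

We fix $\theta\in(0,1)$ and put $\gamma=\min\{\theta,1-\theta\}$. The *profile* of $u\in\Sigma X$ is the sequence

$$[u]_n=2^{-n\theta}K(2^n,u).$$

Each $[\,\cdot\,]_n$ is an equivalent norm on $\Sigma X$. For a sequence $a$, we write $\|a\|_s$ for its $\ell^s$-norm and $\|a\|_{s,J}$ for its $\ell^s$-norm over $J\subseteq\mathbb Z$. Inequalities between sequences are termwise. A *window* is a finite interval $W=\{l,\dots,l'\}$ of integers. For $\beta>0$ we put

$$B^\beta_W(a)_m=2^{-\beta|m-l|}a_l+2^{-\beta|m-l'|}a_{l'}.$$

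**Definition 2.1.** Let $(Y_0,Y_1)$ be a Banach couple. A set $D\subseteq\Sigma Y$ is *$\sigma$-splitting* if for all $y_0,y_1\in D$ and $t>0$ there is $y\in D$ such that

$$\|y-y_0\|_{Y_0}+t\|y_1-y\|_{Y_1}\le\sigma K(t,y_1-y_0).$$

*Remark* 2.1. (a) The whole space and $\{0\}$ are $2$-splitting. For subspaces the condition is that of $K$-closedness [18]. Isomorphisms of couples map splitting sets to splitting sets.

(b) In a couple of (weighted) Lebesgue spaces of vector-valued functions, every set $\{y:y(\cdot)\in\Omega_{(\cdot)}\text{ a.e.}\}$ is $3$-splitting. Indeed, let $y_1-y_0=g_0+g_1$. Put $y=y_1$ where $|g_0|\ge|g_1|$ and $y=y_0$ elsewhere. Then $|y-y_0|\le2|g_0|$ and $|y_1-y|\le2|g_1|$.

In sections 2 and 3 we make the following assumption.

**(H)** $T:\Sigma X\to\Sigma Y$ is linear and maps $X_j$ into $Y_j$ with norm at most $1$ for $j=0,1$. The set $D$ is closed in $\Sigma Y$, is $\sigma$-splitting, and contains $0$.

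The solution set $S=T^{-1}(D)$ is then closed in $\Sigma X$, and $[Tu]\le[u]$. The letter $c$ denotes positive constants depending only on $\theta$ and $\sigma$.

**Lemma 2.1.** *Let $y_0,y_1\in D$, let $g=y_1-y_0$, and let $W$ be a window. There is $g_W$ such that $y_0+g_W\in D$ and*

$$[g_W-1_W(m)g]_m\le c\,B^\gamma_W([g])_m\quad\text{for all }m\in\mathbb Z. \tag{2.1}$$

*Proof.* Choose $y\in D$ with $\|y-y_0\|_{Y_0}+2^{l'}\|y_1-y\|_{Y_1}\le\sigma K(2^{l'},g)$. Then

$$K(2^l,y-y_0)\le K(2^l,g)+\sigma2^{l-l'}K(2^{l'},g)\le(1+\sigma)K(2^l,g).$$

Hence there is $y'\in D$ with $\|y'-y\|_{Y_0}+2^l\|y_0-y'\|_{Y_1}\le cK(2^l,g)$. Put $g_W=y'-y_0$. We obtain

$$\begin{aligned}
K(2^m,g_W)&\le2^m\|y'-y_0\|_{Y_1}\le c\,2^{m-l}K(2^l,g)&&(m<l),\\
K(2^m,g-g_W)&\le\|y-y'\|_{Y_0}+2^m\|y_1-y\|_{Y_1}\le c\big(K(2^l,g)+2^{m-l'}K(2^{l'},g)\big)&&(m\in W),\\
K(2^m,g_W)&\le\|y'-y\|_{Y_0}+\|y-y_0\|_{Y_0}\le c\big(K(2^l,g)+K(2^{l'},g)\big)&&(m>l').
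\end{aligned}$$

Multiplication by $2^{-m\theta}$ gives (2.1). ∎

For $u\in\Sigma X$ we fix an element $u_W$ satisfying (2.1), obtained by applying the lemma to the set $\Sigma X$.

**Lemma 2.2.** *Let $x\in\Sigma X$, $z\in S$, and $y\in D$. Put $u=x-z$ and $f=Tx-y$. For each window $W$ there is $y_W\in D$ with*

$$[T(z+u_W)-y_W]\le1_W[f]+c\,B_W^\gamma([u]+[f]).$$

*Proof.* Apply Lemma 2.1 to the points $Tz$ and $y$, whose difference is $g=Tu-f$, and put $y_W=Tz+g_W$. For every $m$,

$$Tu_W-g_W=T(u_W-1_W(m)u)-(g_W-1_W(m)g)+1_W(m)f.$$

Now use (2.1) and $[g]\le[u]+[f]$. ∎

## 3. Feasible truncations and extrapolation of error bounds

Throughout this section we assume (H) and, for some $q\in[1,\infty]$ and $\kappa\ge1$,

$$d_{\theta,q}(x,S)\le\kappa\,d_{\theta,q}(Tx,D)\quad\text{for all }x\in X_{\theta,q}. \tag{3.1}$$

Put $S_0=S\cap X_{\theta,q}$. We treat two constructions together:

- the *averaged* one, available when $D$ is convex, for which we put $\alpha=1$;
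- the *sharp* one, available when $q<\infty$, for which we put $\alpha=1/q$.

Let $L$ be a positive integer. For a window $J$, let $J^+$ be $J$ enlarged by $L$ integers at each end.

**Lemma 3.1.** *Let $x\in\Sigma X$, $z\in S_0$, $y\in D$, $u=x-z$, and $f=Tx-y$, and let $J$ be a window. There are $z_1\in S_0$ and sequences $\chi$ and $e\ge0$, with $1_J\le\chi\le1_{J^+}$, such that*

$$[x-z_1]\le(1-\chi)[u]+e,\qquad[z_1-z]\le\chi[u]+e, \tag{3.2}$$

*and, for every $s\in[1,\infty]$,*

$$\|e\|_q\le c_0\kappa\Big(L^{1/q-1/s-\alpha}\big\|[u]\big\|_{s,J^+\setminus J}+\big\|[f]\big\|_{q,J^+}\Big). \tag{3.3}$$

*Here $c_0$ depends only on $\theta$ and $\sigma$. In the sharp construction $\chi$ takes only the values $0$ and $1$.*

*Proof.* Let $J=\{l,\dots,l'\}$. For $1\le j\le L$ put $W_j=\{l-j,\dots,l'+j\}$ and $t_j=[u]_{l-j}+[u]_{l'+j}$.

We choose a probability vector $(\pi_j)$. In the sharp construction it is the point mass at an index where $t_j$ is smallest. In the averaged construction it is uniform on the indices of the $\lceil L/2\rceil$ smallest values, each of which is at most $(2/L)^{1/s}\|(t_j)\|_s$. In both cases

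$$\|(\pi_jt_j)\|_q\le4L^{1/q-1/s-\alpha}\|(t_j)\|_s\le8L^{1/q-1/s-\alpha}\big\|[u]\big\|_{s,J^+\setminus J}. \tag{3.4}$$

Define

$$\chi=\sum\pi_j1_{W_j},\qquad v=\sum\pi_ju_{W_j},\qquad y'=\sum\pi_jy_{W_j},\qquad b=\sum\pi_jB^\gamma_{W_j}([u]).$$

Then $y'\in D$, and Young's convolution inequality gives $\|b\|_q\le c\|(\pi_jt_j)\|_q$. By (2.1) we have $[v-\chi(m)u]_m\le cb_m$, and in particular $v\in X_{\theta,q}$. By Lemma 2.2,

$$\|T(z+v)-y'\|_{\theta,q}\le c\big(\|b\|_q+\|[f]\|_{q,J^+}\big).$$

By (3.1), and because $z\in S_0$, there is $z_1\in S_0$ with

$$\|z+v-z_1\|_{\theta,q}\le\min\{\|v\|_{\theta,q},\ 2\kappa\|T(z+v)-y'\|_{\theta,q}\}.$$

The sequence $e=cb+[z+v-z_1]$ satisfies (3.2), and (3.4) gives (3.3). ∎

The error $e$ is small, but it may be located at scales far from $J$, where it would be large in a neighboring norm. The next lemma removes this defect. Let $H_k=\{kL,\dots,kL+L-1\}$, so that $H_k^+=H_{k-1}\cup H_k\cup H_{k+1}$.

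**Lemma 3.2.** *Suppose that $c_0\kappa L^{-\alpha}\le1/4$. Let $x,z,y,u,f$ be as in Lemma 3.1 and let $k\in\mathbb Z$. There are $z'\in S_0$ and sequences $\chi$ and $E\ge0$, with $1_{H_k}\le\chi\le1_{H_k^+}$, such that*

$$[x-z']\le(1-\chi)[u]+E,\qquad[z'-z]\le\chi[u]+E, \tag{3.5}$$

*and, for all $i\in\mathbb Z$ and $s\in[1,\infty]$,*

$$\|E\|_{q,H_i}\le c\kappa\,4^{-|i-k|}\Big(L^{1/q-1/s-\alpha}\big\|[u]\big\|_{s,H_k^+}+\big\|[f]\big\|_{q,H_k^+}\Big). \tag{3.6}$$

*In the sharp construction $\chi$ takes only the values $0$ and $1$.*

*Proof.* Take $z_1,\chi,e$ from Lemma 3.1 with $J=H_k$. Put $J_1=H_k^+$ and $J_{j+1}=J_j^+$. Given $z_j\in S_0$, let

$$\tau_j=\big\|[z_j-z]\big\|_{q,\mathbb Z\setminus J_j}.$$

By (3.2), $\tau_1\le\|e\|_q$.

Apply Lemma 3.1 with $z_j,Tz_j,J_j$ in place of $x,y,J$, keeping the same $z$, and call the resulting point $z_{j+1}$. The residual is now zero, so (3.3) with $s=q$ bounds the new error by $\tau_j/4$. Hence (3.2) gives

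$$\tau_{j+1}\le\tfrac14\tau_j,\qquad\|z_{j+1}-z_j\|_{\theta,q}\le\tfrac54\tau_j.$$

Thus $z_j$ converges in $X_{\theta,q}$ to some $z'\in S_0$, and $\|z'-z_j\|_{\theta,q}\le2\tau_j$.

Put $E=e+[z'-z_1]$ on $J_1$ and $E=[z'-z]$ elsewhere. Since $\chi=0$ outside $J_1$, (3.5) holds. Moreover $\|E\|_{q,J_1}\le3\|e\|_q$ and

$$\|E\|_{q,\mathbb Z\setminus J_j}\le3\tau_j\le3\cdot4^{1-j}\|e\|_q.$$

As $H_i$ misses $J_j$ when $|i-k|=j+1$, we obtain $\|E\|_{q,H_i}\le48\cdot4^{-|i-k|}\|e\|_q$ for all $i$. Now use (3.3). ∎

*Remark* 3.1. If $u\in X_{\theta,q}$, the proof of Lemma 3.1 also gives $\|v\|_{\theta,q}+\|e\|_q\le c\|u\|_{\theta,q}$. Consequently $\|z_j-z\|_{\theta,q}\le c\|u\|_{\theta,q}$ for all $j$. Lemma 3.2 therefore uses (3.1) only at points within distance $c\|u\|_{\theta,q}$ of $z$, where $c$ is independent of $\kappa$ and $L$.

We now come to the main result.

**Theorem 3.1.** *Assume* (H) *and* (3.1), *and suppose that $D$ is convex or that $q<\infty$. There is $\varepsilon\in(0,\gamma]$, with $\varepsilon\ge c/\kappa$ in the first case and $\varepsilon\ge(c/\kappa)^q$ in the second, such that the following assertions hold.*

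(i) *For each $x\in\Sigma X$ with $\sum_n2^{-\varepsilon|n|}[x]_n<\infty$ there is $z\in S$ such that*

$$[x-z]_n\le\frac{c\kappa}{\varepsilon}\,\sup_m2^{-\varepsilon|n-m|}[Tx-y]_m\quad\text{for all }n\in\mathbb Z,\ y\in D. \tag{3.7}$$

(ii) *If $|\eta-\theta|\le\varepsilon/2$, $1\le r\le\infty$, and $x\in X_{\eta,r}$, then* (i) *applies, and the same point $z$ satisfies*

$$\|x-z\|_{\eta,r}\le c\kappa\varepsilon^{-2}\,d_{\eta,r}(Tx,D).$$

*Proof.* (i) Use the averaged construction if $D$ is convex and the sharp one otherwise. Let $L=\lceil(c_1\kappa)^{1/\alpha}\rceil$ and $\varepsilon=1/L$, where $c_1\ge\max\{4c_0,1/\gamma\}$ will be fixed below. Put

$$A_k(u)=\big\|[u]\big\|_{1,H_k},\qquad\|u\|_Z=\sum_k2^{-|k|}A_k(u).$$

This norm defines a Banach space $Z$ that embeds continuously in $\Sigma X$ and contains $x$ and $X_{\theta,q}$. Let $S'\subseteq S$ be the closure of $S_0$ in $Z$. By Ekeland's principle [8] there is $\bar z\in S'$ with

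$$\|x-\bar z\|_Z\le\|x-z'\|_Z+\tfrac12\|z'-\bar z\|_Z\quad\text{for all }z'\in S'.$$

We show that $\bar z$ satisfies (3.7).

Fix $y\in D$ and $k\in\mathbb Z$, and put $f=Tx-y$. Let $z\in S_0$, $\zeta=\|z-\bar z\|_Z$, and $u=x-z$. For the point $z'$ of Lemma 3.2,

$$\|u\|_Z\le\|x-z'\|_Z+\tfrac12\|z'-z\|_Z+\tfrac32\zeta.$$

Insert (3.5) and cancel $\|u\|_Z$. Since $\chi\ge1_{H_k}$, this gives

$$2^{-|k|}A_k(u)\le3\sum_i2^{-|i|}\|E\|_{1,H_i}+3\zeta.$$

We have $\|E\|_{1,H_i}\le L^{1-1/q}\|E\|_{q,H_i}$ and $2^{|k|-|i|}\le2^{|i-k|}$. Apply (3.6) with $s=1$ and then let $z\to\bar z$ in $Z$. With $A_k=A_k(x-\bar z)$ the result is

$$A_k\le c\kappa L^{-\alpha}(A_{k-1}+A_k+A_{k+1})+c\kappa L\max_{H_k^+}[f]. \tag{3.8}$$

Let $A_k^*=\sup_i2^{-|i-k|}A_i$. This is finite because $x-\bar z\in Z$, and $\sup_i2^{-|i-k|}A_i^*=A_k^*$. For large $c_1$, the first term on the right of (3.8) is at most $\frac12A_k^*$. Write (3.8) at the index $i$, multiply by $2^{-|i-k|}$, and take the supremum over $i$. After absorbing $\frac12A_k^*$ we get

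$$A_k^*\le c\kappa L\sup_i2^{-|i-k|}\max_{H_i^+}[f].$$

If $n\in H_k$ and $m\in H_i^+$, then $[x-\bar z]_n\le A_k^*$ and $2^{-|i-k|}\le4\cdot2^{-\varepsilon|n-m|}$. This proves (3.7).

(ii) Since $[x]_n\le2^{\varepsilon|n|/2}\|x\|_{\eta,r}$, part (i) applies. By (3.7),

$$2^{-(\eta-\theta)n}[x-z]_n\le\frac{c\kappa}\varepsilon\sum_m2^{-\varepsilon|n-m|/2}\,2^{-(\eta-\theta)m}[Tx-y]_m.$$

Apply Young's convolution inequality and take the infimum over $y\in D$. ∎

**Corollary 3.1.** *Let $T$ be a bounded operator between two Banach couples, and let $1\le q\le\infty$. If $T:X_{\theta,q}\to Y_{\theta,q}$ has closed range, then so has $T:X_{\eta,r}\to Y_{\eta,r}$ for all $\eta$ in a neighborhood of $\theta$ and all $r\in[1,\infty]$.*

*Proof.* Normalize $T$ and take $D=\{0\}$. By the open mapping theorem, closed range is equivalent to (3.1) for some $\kappa$. ∎

## 4. Linear regularity of arbitrary families

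Let $\{C_i:i\in I\}$ be a family of subsets of $\Sigma X$ with intersection $S$. It is *linearly regular in $X_{\theta,q}$* if, for some $\kappa$,

$$d_{\theta,q}(x,S)\le\kappa\sup_{i\in I}d_{\theta,q}(x,C_i)\quad\text{for all }x\in X_{\theta,q}. \tag{4.1}$$

The index set $I$ is arbitrary and carries no topology.

**Theorem 4.1.** *Let each $C_i$ be convex, closed in $\Sigma X$, and $\sigma$-splitting, with $0\in C_i$. If the family is linearly regular in $X_{\theta,q}$, then it is linearly regular in $X_{\eta,q}$ for all $\eta$ near $\theta$. If $I$ is finite, it is linearly regular in $X_{\eta,r}$ for these $\eta$ and all $r\in[1,\infty]$.*

*Proof.* Take $Y_j=\ell^\infty(I;X_j)$, let $T$ be the diagonal map, and let $D=\Sigma Y\cap\prod_iC_i$. For $y=(y_i)$ we have

$$\sup_iK(t,y_i)\le K(t,y)\le2\sup_iK(t,y_i).$$

Hence (H) holds with $2\sigma$ in place of $\sigma$, and (4.1) implies (3.1). Theorem 3.1(ii) settles the case of finite $I$ and the case $q=\infty$.

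Now let $q<\infty$. Take $\varepsilon$ from Theorem 3.1 and suppose that $0<\delta:=|\eta-\theta|\le\varepsilon/2$. Below, $C$ depends only on $\theta,\sigma,\kappa$. Put $\omega_n=2^{-(\eta-\theta)n}$, so that $\|u\|_{\eta,q}=\|\omega[u]\|_q$. We need two observations.

First, let $z$ and $z+g$ belong to $S\cap X_{\theta,q}$, and let $V$ be a window. Apply Lemma 2.2 with $x=z+g$ and $f=0$, and then apply (3.7) to the truncated point. Since $\varepsilon\le\gamma$, we obtain $\hat g_V$ with

$$z+\hat g_V\in S,\qquad[\hat g_V-1_V(m)g]_m\le C\,B_V^\varepsilon([g])_m. \tag{4.2}$$

In particular $\hat g_V\in X_{\theta,q}\cap X_{\eta,q}$.

Second, let $W=\{l,\dots,l'\}$ with $l<l'$, and let $\varphi$ be $\omega$ or $1/\omega$. Decomposing into superlevel sets, write $\varphi1_W=\sum_jb_j1_{W_j}$, where the $W_j$ are windows, $b_j>0$, and $\sum b_j=\max_W\varphi$. Consecutive values of $\varphi$ differ by at most $\delta$ times the larger one. Therefore, for $a\ge0$,

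$$\sum_jb_jB^\varepsilon_{W_j}(a)\le G*\big(\varphi a(\delta+1_{\{l,l'\}})\big),\qquad G_m=2^{-\varepsilon|m|}. \tag{4.3}$$

Convolution with $G$ has norm at most $C$ for both of the norms $\|\cdot\|_q$ and $\|\omega\,\cdot\|_q$.

Fix $x\in X_{\eta,q}$ and $d>\sup_id_{\eta,q}(x,C_i)$. Let $S_1=S\cap X_{\theta,q}\cap X_{\eta,q}$. For $z\in S_1$ put

$$u=x-z,\qquad N=\|u\|_{\eta,q},\qquad\tau=\|\omega[u]\|_{q,\{n\le l\}\cup\{n\ge l'\}},\qquad M=d+\delta N+\tau.$$

We construct a feasible direction at $z$ within $CM$ of $u$.

Use the decomposition of $\omega1_W$, and put $v=\sum b_ju_{W_j}$ and $t_1=1/\max_W\omega$. By (2.1) and (4.3), the sequence $m\mapsto[v-\omega_m1_W(m)u]_m$ has $\ell^q$-norm at most $CM$.

For each $i$ choose $y_i\in C_i$ with $\|x-y_i\|_{\eta,q}<d$. Apply Lemma 2.2 to the identity operator, the set $C_i$, and the windows $W_j$, and average the resulting points with the weights $t_1b_j$. By (4.3),

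$$d_{\theta,q}(z+t_1v,C_i)\le Ct_1M\quad\text{for all }i\in I.$$

By (4.1) there is $h$ with $z+t_1h\in S$ and $\|h-v\|_{\theta,q}\le CM$. Thus

$$\big\|([h-\omega_m1_W(m)u]_m)_m\big\|_q\le CM. \tag{4.4}$$

It follows that $\delta\|h\|_{\theta,q}+[h]_l+[h]_{l'}\le CM$.

Next write $\omega^{-1}1_W=\sum b_j'1_{W_j'}$. Apply (4.2) with $g=t_1h$, and put $h'=t_1^{-1}\sum b'_j\hat g_{W_j'}$. By convexity,

$$z+th'\in S_1,\qquad\text{where }t=\min_W\omega/\max_W\omega\in(0,1].$$

By (4.2) and (4.3), the sequence $m\mapsto\omega_m[h'-\omega_m^{-1}1_W(m)h]_m$ has $\ell^q$-norm at most $CM$. Together with (4.4) and the definition of $\tau$, this gives

$$\|h'-u\|_{\eta,q}\le CM. \tag{4.5}$$

Finally, let $\bar z$ be an Ekeland point, with slope $1/2$, for $\|x-\cdot\|_{\eta,q}$ on the closure of $S_1$ in $X_{\eta,q}$. Put $\zeta=\|z-\bar z\|_{\eta,q}$. Comparison with $z+th'$ and (4.5) give

$$N\le\|u-th'\|_{\eta,q}+\tfrac t2\|h'\|_{\eta,q}+\tfrac32\zeta\le\big(1-\tfrac t2\big)N+CtM+\tfrac32\zeta.$$

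The number $t$ does not depend on $z$. Let $z\to\bar z$ with $W$ fixed, and then let $W$ increase to $\mathbb Z$. Since $q<\infty$, the tail $\tau$ tends to zero, and

$$\|x-\bar z\|_{\eta,q}\le C(d+\delta\|x-\bar z\|_{\eta,q}).$$

For $\delta\le1/(2C)$ this proves linear regularity in $X_{\eta,q}$. ∎

**Corollary 4.1.** *Let $C_1,\dots,C_n$ be closed splitting subspaces of $\Sigma X$. The set of $\theta\in(0,1)$ for which $\{C_i\cap X_{\theta,q}\}$ has the strong CHIP in $X_{\theta,q}$ is open and does not depend on $q$.*

*Proof.* For closed subspaces $M_i$ of a Banach space $X$, the strong CHIP means that $(\bigcap M_i)^\perp=\sum M_i^\perp$. By the closed range theorem for the map $X\to\bigoplus X/M_i$, this is equivalent to linear regularity. ∎

## 5. Restricted ranges, the strong CHIP, and best approximation

Let $P$ and $Q$ be $\sigma$-finite measure spaces, and let $1\le p_0<p<p_1\le\infty$. Functions on $P$ and on $Q$ take values in two fixed finite dimensional Euclidean spaces, and we write $L^p$ for both scales. We assume:

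- $T$ is a linear map from functions on $P$ to functions on $Q$, of norm at most $1$ on $L^{p_0}$ and on $L^{p_1}$;
- $t\mapsto\Omega_t$ is a measurable closed-valued multifunction with $0\in\Omega_t$.

The two normalizations can be achieved by scaling and by translation by a feasible point. Let $S\subseteq L^{p_0}+L^{p_1}$ be the solution set of (1.1), and put $S_p=S\cap L^p$.

A base subspace is included by means of the ranges $\{0\}$. For example, let $Q$ consist of two copies of the circle, and let $Tx$ be a multiple of $(x,x-P_+x)$, where $P_+$ is the Riesz projection and $1<p_0<p_1<\infty$. With the ranges $\{0\}$ on the second copy, this gives restricted range approximation from the Hardy space $H^p$.

Define $\theta$ by $1/p=(1-\theta)/p_0+\theta/p_1$. Then $(L^{p_0},L^{p_1})_{\theta,p}=L^p$ with equivalent norms [6, Theorem 5.2.1]. By Remark 2.1, the set $D=\{y\in L^{p_0}+L^{p_1}:y(t)\in\Omega_t\text{ a.e.}\}$ satisfies (H).

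We use the standard measurable selection theorems of [20, Chapter 14]. In particular, for each $x$ there is $y\in D$ with $|Tx-y|=\rho(x)$. For convex ranges, the normal cones of $D\cap L^p$ are computed pointwise. From now on $c$ depends only on $p_0,p_1,p$.

**Definition 5.1.** Let the ranges be convex. The system has the *strong CHIP in $L^p$ at $z\in S_p$* if each $v\in N_{S_p}(z)$ can be written as

$$v=T^*\lambda,\qquad\lambda(t)\in N_{\Omega_t}((Tz)(t))\ \text{ a.e.}, \tag{5.1}$$

with $\lambda\in L^{p'}$. It has this property *with constant $\kappa$* if one can arrange $\|\lambda\|_{p'}\le\kappa\|v\|_{p'}$. It has the *uniform strong CHIP* if one constant serves for all $z\in S_p$.

For countable $Q$, (5.1) expresses $v$ as a series of normals to the individual constraint sets. The finite sums used in [14] do not suffice even for the positive cone of $\ell^p$.

The following duality is standard (cf. [17]).

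**Lemma 5.1.** *For convex ranges,* (1.2) *is equivalent to the uniform strong CHIP with constant $\kappa$. If the inequality in* (1.2) *holds near $z\in S_p$, then the strong CHIP holds at $z$ with constant $\kappa$.*

*Proof.* The continuous convex function $\phi(x)=\|\rho(x)\|_p=d_p(Tx,D)$ vanishes on $S_p$. Its subdifferential at $z\in S_p$ consists of the vectors (5.1) with $\|\lambda\|_{p'}\le1$. The subdifferential of $d_p(\cdot,S)$ at $z$ consists of the normal vectors of norm at most $1$. The inequality near $z$ places the second set in $\kappa$ times the first.

Conversely, let $z$ be the nearest point of $S_p$ to $x\notin S_p$. Choose a unit vector $v\in N_{S_p}(z)$ with $\langle v,x-z\rangle=\|x-z\|_p$, and a multiplier $\lambda$ of norm at most $\kappa$. For $y\in D\cap L^p$,

$$\|x-z\|_p=\langle\lambda,Tx-Tz\rangle\le\langle\lambda,Tx-y\rangle\le\kappa\|Tx-y\|_p.\qquad∎$$

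**Theorem 5.1.** *Suppose that* (1.2) *holds with $\kappa\ge1$. There is $\delta>0$, with $\delta\ge c/\kappa$ if the ranges are convex, such that for $|1/r-1/p|\le\delta$ and $x\in L^r$ there is $z\in S$ with*

$$\|x-z\|_r\le C\|\rho(x)\|_r. \tag{5.2}$$

*Here $C$ depends only on $\kappa$ and the exponents, and $z$ can be chosen independently of $r$. In particular, for convex ranges, the set of $p\in(p_0,p_1)$ for which the system has the uniform strong CHIP in $L^p$ is open.*

*Proof.* The bound (1.2) is (3.1) with $q=p$ and constant $c\kappa$. Apply Theorem 3.1(ii), with $\eta$ determined by $1/r=(1-\eta)/p_0+\eta/p_1$, and then Lemma 5.1. ∎

**Theorem 5.2.** *Let the ranges be convex, and suppose that the strong CHIP holds in $L^p$ at $z$ with constant $\kappa\ge1$. If $|1/s-1/p'|\le c/\kappa$, then each $v\in N_{S_p}(z)\cap L^s$ has a representation* (5.1) *with $\|\lambda\|_s\le C\|v\|_s$. Here $C$ depends only on $\kappa$ and the exponents.*

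*Proof.* Put $N_t=N_{\Omega_t}((Tz)(t))$. Consider the system whose ranges are the polar cones $N_t^\ominus$, with solution set $\tilde S$ and residual $\tilde\rho$. The cone $\tilde S_p$ is the polar of the set of vectors (5.1), and by hypothesis that set is the closed cone $N_{S_p}(z)$. Hence $\tilde S_p^\ominus=N_{S_p}(z)$. For $h\in L^p$ it follows that

$$d_p(h,\tilde S)=\sup\{\langle w,h\rangle:w\in N_{S_p}(z),\ \|w\|_{p'}\le1\}\le\kappa\|\tilde\rho(h)\|_p.$$

Thus Theorem 5.1 applies to the new system with $r=s'$. By Lemma 5.1, applied in $L^r$ at the origin, it remains to show that $v\in\tilde S_r^\ominus$.

Let $h\in\tilde S_r$, and choose $h_j\in L^p\cap L^r$ converging to $h$ in $L^r$. Let $z_j\in\tilde S$ be the point that Theorem 5.1 assigns to $h_j$. By (5.2) for the exponent $p$, we have $z_j\in\tilde S_p$, so $\langle v,z_j\rangle\le0$. By (5.2) for the exponent $r$, we have $z_j\to h$ in $L^r$. Therefore $\langle v,h\rangle\le0$. ∎

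The point $z$ in Theorem 5.1 came from an auxiliary minimization. We now show that the best approximation itself satisfies such an estimate, under a weaker hypothesis. We say that the system has a *bounded error bound in $L^p$* if, for each $R$, the inequality in (1.2) holds for $\|x\|_p\le R$ with some constant $\kappa_R\ge1$.

**Theorem 5.3.** *Suppose that the system has a bounded error bound in $L^p$. Let $z$ be a best approximation to $x\in L^p$ from $S_p$. There is $\delta>0$ such that the following assertions hold for $|1/r-1/p|\le\delta$.*

(i) $\|x-z\|_r\le C\|\rho(x)\|_r$, *and hence $\|x-z\|_r\le C'd_r(x,S)$.*

(ii) *If the ranges are convex and $\rho(x)\in L^r$, then $v=|x-z|^{p-2}(x-z)$ has a representation* (5.1) *with*

$$\|\lambda\|_{r/(p-1)}\le C\|\rho(x)\|_r^{p-1}.$$

*The numbers $\delta,C,C'$ depend only on the exponents and on $\kappa_R$ for $R=c\|x\|_p$.*

*Proof.* (i) We first compare integrals with profiles. Let $g^*$ be the decreasing rearrangement of $|g|$. If $g=g_0+g_1$, then

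$$g^*(2\xi)\le\xi^{-1/p_0}\|g_0\|_{p_0}+\xi^{-1/p_1}\|g_1\|_{p_1}.$$

Thus $\xi^{1/p}g^*(2\xi)\le t^{-\theta}K(t,g)$ for $t=\xi^{1/p_0-1/p_1}$. The Hardy–Littlewood rearrangement inequality and a change of variable give

$$\int|g|^{p-1}|h|\le c\sum_n[g]_n^{p-1}[h]_n. \tag{5.3}$$

We also use the vector inequality

$$|a+b|^p\ge|a|^p+|b|^p-(p+1)\big(|a|^{p-1}|b|+|a||b|^{p-1}\big). \tag{5.4}$$

For $|b|\le|a|$ it follows from $(|a|-|b|)^p\ge|a|^p-p|a|^{p-1}|b|$, and the other case is symmetric.

Put $u=x-z$, and let $f=Tx-y$ with $y\in D$ and $|f|=\rho(x)$. Since $0\in S$, we have $\|u\|_p\le\|x\|_p$. By Remark 3.1, Lemma 3.2 is available for all large $L$, in the sharp construction, with $q=p$ and $\kappa=c\kappa_R$. Put

$$a_k=\big\|[u]\big\|_{p,H_k},\qquad\beta=\min\{p-1,(p-1)^{-1}\},\qquad a_k^*=\sup_i2^{-\beta|i-k|}a_i<\infty.$$

Fix $k$ and take $z',\chi,E$ from Lemma 3.2. By (3.6) with $s=p$,

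$$e_i:=\|E\|_{p,H_i}\le4^{-|i-k|}\Gamma,\qquad\Gamma:=c\kappa\big(L^{-1/p}a_k^*+\|[f]\|_{p,H_k^+}\big).$$

Write $u=g+h$ with $g=x-z'$ and $h=z'-z$. Minimality of $z$ gives $\|g\|_p\ge\|u\|_p$. By (5.4) and (5.3),

$$\|h\|_p^p\le c\sum_n\big([g]_n^{p-1}[h]_n+[g]_n[h]_n^{p-1}\big).$$

Since $\chi$ takes only the values $0$ and $1$, (3.5) shows that for each $n$ one of $[g]_n,[h]_n$ is at most $E_n$ and the other is at most $[u]_n+E_n$. Apply Hölder's inequality on each $H_i$, and use $a_i+e_i\le2^{\beta|i-k|}(a_k^*+\Gamma)$. The choice of $\beta$ makes the resulting geometric series converge, and

$$\begin{aligned}\|h\|_p^p&\le c\sum_i\big(e_i(a_i+e_i)^{p-1}+e_i^{p-1}(a_i+e_i)\big)\\&\le c\big(\Gamma(a_k^*+\Gamma)^{p-1}+\Gamma^{p-1}(a_k^*+\Gamma)\big).\end{aligned}$$

On $H_k$ we have $[u]\le[h]+E$, so $a_k\le c\|h\|_p+\Gamma$. Young's inequality for products now gives $a_k\le\frac14a_k^*+c\Gamma$, with $c$ independent of $L$. For $L$ large in terms of $\kappa$ we conclude that

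$$a_k\le\tfrac12a_k^*+c\kappa\big\|[f]\big\|_{p,H_k^+}\quad\text{for all }k.$$

Absorbing the first term as after (3.8), we find

$$[u]_n\le C\sup_m2^{-\beta|n-m|/L}[f]_m.$$

The convolution argument of Theorem 3.1(ii) yields $\|u\|_r\le C\|\rho(x)\|_r$ for $r$ near $p$. The second inequality follows because $\rho(x)\le|T(x-w)|$ for all $w\in S$.

(ii) The vector $v$ belongs to $N_{S_p}(z)$. By (i), $\|v\|_{r/(p-1)}\le C\|\rho(x)\|_r^{p-1}$. By Lemma 5.1 the strong CHIP holds at $z$ with constant $\kappa_R$. Decrease $\delta$ if necessary and apply Theorem 5.2 with $s=r/(p-1)$. ∎

The next hypothesis is the Attouch–Brezis condition [3]. In finite dimensions it says that the range of $T$ meets $\operatorname{ri}D$, which is Rockafellar's condition.

**Corollary 5.1.** *Let the ranges be convex, and suppose that the cone generated by $T(L^p)-(D\cap L^p)$ is a closed subspace of $L^p$. Then the conclusions of Theorem 5.3 hold for every $x\in L^p$.*

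*Proof.* By the Robinson–Ursescu theorem [19] there is $a>0$ such that every element of that subspace of norm at most $a$ has the form $Tx_1-y_1$, with $\|x_1\|_p\le1$ and $y_1\in D\cap L^p$. Let $f=Tx-y\ne0$ with $y\in D\cap L^p$, and represent $-af/\|f\|_p$ in this form. Then the point $(ax+\|f\|_px_1)/(a+\|f\|_p)$ belongs to $S$. Its distance from $x$ is at most $(1+\|x\|_p)\|f\|_p/a$. Thus a bounded error bound holds. ∎

## 6. Sharpness

**Theorem 6.1.** *Let $U\subseteq(1,\infty)$. The following statements are equivalent.*

(i) *$U$ is open.*

(ii) *Some system* (1.1) *with convex ranges, and with $T$ bounded on $L^1$ and $L^\infty$, has the uniform strong CHIP in $L^p$, $1<p<\infty$, exactly when $p\in U$.*

*The ranges in* (ii) *can be taken to be lines in $\mathbb C$. Moreover, the order $1/\kappa$ in Theorem 5.1 cannot be improved.*

*Proof.* Theorem 5.1 gives (ii) ⟹ (i). For the converse, let $P=Q=\mathbb N\times(0,\infty)$. For real-valued $x$ put

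$$(Rx)(k,t)=x(k,t/2),\qquad Tx=\tfrac13(x+\mathrm iRx),\qquad\Omega_{(k,t)}=(1+\mathrm ic_k)\mathbb R,$$

where $c_k\in[1,2]$. Then $\rho(x)=|Rx-c_kx|/(3\sqrt{1+c_k^2})$ on the $k$th half-line.

On each half-line $\|Rx\|_p=2^{1/p}\|x\|_p$. A nonzero solution of $Rx=c_kx$ in $L^p$ would force $c_k=2^{1/p}$. It would then have the same $L^p$-norm on every interval $[2^j,2^{j+1}]$, which is impossible. Thus $S_p=\{0\}$.

We have $\|Rx-c_kx\|_p\ge|2^{1/p}-c_k|\,\|x\|_p$. The functions $t^{-1/p}1_{[1,N]}$, with $N\to\infty$, show that this constant is exact. Hence the best constant in (1.2) is

$$\kappa=\sup_k\frac{3\sqrt{1+c_k^2}}{|2^{1/p}-c_k|}.$$

If $(c_k)$ is dense in the compact set $\{2^{1/r}:r\in[1,\infty]\setminus U\}$, this is finite exactly for $p\in U$. If instead $c_k=2^{1/r}$ for all $k$, then $\kappa$ is comparable to $|1/r-1/p|^{-1}$ and the error bound fails in $L^r$. ∎

The next two examples show that the initial space must be an interior point of the scale, and that the splitting hypothesis cannot be omitted.

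*Example* 6.1. On $\mathbb R/\mathbb Z$ let $(Tx)(t)=2\int_t^{t+1/2}x$ and $\Omega_t=(-\infty,0]$. The error bound holds in $L^\infty$, because $x-\|\rho(x)\|_\infty$ is feasible.

Now let $1<p<\infty$. The function $v=2\cdot1_{[0,1/2]}$ belongs to $N_{S_p}(0)$, since $Tx$ is continuous and $\langle v,x\rangle=(Tx)(0)$. Every $T^*\lambda$ is continuous, so $v$ has no representation (5.1). Thus the strong CHIP fails for every such $p$. ∎

*Example* 6.2. Let $X_0$ and $X_1$ consist of the sequences of pairs $(a_k,b_k)_{k\ge1}$ with finite squared norms

$$\sum(4^ka_k^2+4^{-k}b_k^2)\qquad\text{and}\qquad\sum(4^{-k}a_k^2+4^kb_k^2),$$

respectively. The subspaces $C_\pm=\{b_k=\pm a_k\text{ for all }k\}$ are closed in $\Sigma X$ and meet only at $0$.

Up to equivalence of norms, $X_{\eta,2}$ has the weights $4^{\pm k(1-2\eta)}$. For $\eta=1/2$ the two subspaces are orthogonal, hence linearly regular. For $\eta\ne1/2$ the angle between their $k$th lines tends to zero. Thus linear regularity and the strong CHIP hold only at $\eta=1/2$. ∎
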